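# A Direct Analysis of the Nonparanormal SKEPTIC

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Liu, Han, Yuan, Lafferty and Wasserman that the graphical lasso, the graphical Dantzig selector and CLIME keep their Gaussian rates of estimation and graph recovery when applied to rank correlations of nonparanormal data. The main simplification concerns the graphical lasso. Its optimality conditions are treated as those of an ordinary lasso, so that one orthogonal projection replaces the primal-dual witness, the series expansion and the fixed point theorem. The two linear programs are covered by one lemma. Both rank statistics are covered by one consequence of Hölder's inequality, which also improves the original concentration constants.

## 1. Introduction

The conditional independence graph of a Gaussian vector in $\mathbb R^d$ is the support of its precision matrix. When that matrix is sparse, it can be estimated from $n\ll d$ observations by the graphical lasso (Yuan & Lin, 2007), the graphical Dantzig selector (Yuan, 2010) or CLIME (Cai et al., 2011). Rothman et al. (2008) and Ravikumar et al. (2011) analyze the first of these. For all three, the error is governed by $\sqrt{\log d/n}$.

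Liu et al. (2009) allow each coordinate to be distorted by an unknown monotone map. For this *nonparanormal* model, Liu et al. (2012a,b) run the three procedures on a sine transform of Spearman's rho or Kendall's tau, and call the method the SKEPTIC. Their main theorem (Theorem 4.3 in both papers) says that the Gaussian rates are retained under the Gaussian conditions. Xue & Zou (2012) obtain the Spearman case independently.

The existing proofs have two parts. The first bounds the entrywise error of the rank-based matrix, using the theory of U-statistics and Hoeffding's or McDiarmid's inequality. The second passes this bound through the analysis of each Gaussian procedure. Liu et al. take the second part from the literature, and it contains most of the work. For the graphical lasso, Ravikumar et al. (2011) introduce an auxiliary restricted program, expand the matrix inverse in a series, locate the auxiliary solution by Brouwer's theorem, and verify strict dual feasibility. The recent refinement of Graczyk et al. (2025) also uses a witness and a fixed point argument.

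In this paper we prove both parts directly. We use only Hölder's and Markov's inequalities, linear algebra, and the first order condition for a convex minimum. No result from the papers above is assumed.

## 2. Background

Throughout, $n,d\ge2$. For a matrix $B$, we write $\|B\|_q$ for the $\ell_q$ operator norm, $\|B\|_F$ for the Frobenius norm, and $\|B\|_{\max}$ for the largest absolute entry. Thus $\|B\|_1$ and $\|B\|_\infty$ are the largest absolute column and row sums, and $\|BC\|_{\max}\le\|B\|_\infty\|C\|_{\max}$. For symmetric $B$ we have $\|B\|_q\le\|B\|_1$ for all $1\le q\le\infty$.

### 2.1. The Nonparanormal

Let $\Sigma$ be a positive definite correlation matrix, let $\Omega=\Sigma^{-1}$, and let $f_1,\dots,f_d$ be increasing functions. We observe independent copies $x^1,\dots,x^n$ of a random vector such that
$$z^i=(f_1(x^i_1),\dots,f_d(x^i_d))\sim N(0,\Sigma).$$
Almost surely there are no ties, and the $x^i$ and $z^i$ have the same ranks in each coordinate.

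### 2.2. The Parametric Conditions

Let $A=\{(j,k):\Omega_{jk}\neq0\}$, a set that includes the diagonal. Let $m$ be the largest number of nonzero entries in a row of $\Omega$. Let $s$ be the number of nonzero off-diagonal entries, and $\omega_{\min}$ their smallest magnitude. Put
$$L=\|\Omega\|_1,\qquad \nu=\|\Omega\|_2,\qquad R(t)=\max_j\sum_k\min\{|\Omega_{kj}|,t\}.$$
The function $R$ measures approximate sparsity, and $R(t)\le mt$.

Following Ravikumar et al. (2011), let $\Gamma=\Sigma\otimes\Sigma$ be the matrix of the map $B\mapsto\Sigma B\Sigma$ on $\mathbb R^{d\times d}$. Put $\kappa_\Sigma=\|\Sigma\|_\infty$ and $\kappa_\Gamma=\|(\Gamma_{AA})^{-1}\|_\infty$. Their *irrepresentable condition* is
$$\|\Gamma_{A^cA}(\Gamma_{AA})^{-1}\|_\infty\le1-\alpha\quad\text{for some }\alpha\in(0,1].\tag{2.1}$$
If $B$ is supported on $A$ and $g=\max_{(j,k)\in A}|(\Sigma B\Sigma)_{jk}|$, these definitions give
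$$\|B\|_{\max}\le\kappa_\Gamma g,\qquad |(\Sigma B\Sigma)_{jk}|\le(1-\alpha)g\quad\text{for }(j,k)\notin A.\tag{2.2}$$

## 3. The Nonparanormal SKEPTIC

### 3.1. The Rank Statistics

Let $\xi_j^{ab}=\operatorname{sign}(x_j^a-x_j^b)$. The rank $r_j^a$ of $x_j^a$ satisfies $2r_j^a-n-1=\sum_{b\ne a}\xi_j^{ab}$ and $\sum_a(2r_j^a-n-1)^2=(n^3-n)/3$. Hence, as in Hoeffding (1948), Kendall's tau and Spearman's rho (the correlation of the ranks) are
$$\widehat\tau_{jk}=\frac1{n(n-1)}\sum_a\sum_{b\ne a}\xi_j^{ab}\xi_k^{ab},\qquad
\widehat\rho_{jk}=\frac3{n^3-n}\sum_a\sum_{b\ne a}\sum_{c\ne a}\xi_j^{ab}\xi_k^{ac}.\tag{3.1}$$
The SKEPTIC estimates of $\Sigma$ are
$$\widehat S^\tau_{jk}=\sin\Big(\frac\pi2\widehat\tau_{jk}\Big),\qquad \widehat S^\rho_{jk}=2\sin\Big(\frac\pi6\widehat\rho_{jk}\Big).$$
We write $S$ for either one. It is symmetric with unit diagonal, but may be indefinite.

### 3.2. The Graph Estimators

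**CLIME.** Let $\widehat\Omega$ minimize $\sum_{j,k}|\Theta_{jk}|$ subject to $\|S\Theta-I\|_{\max}\le\Delta$. To symmetrize, replace both $\widehat\Omega_{jk}$ and $\widehat\Omega_{kj}$ by the one of smaller magnitude.

**The graphical Dantzig selector.** For each $j$, let $v$ minimize $\|v\|_1$ subject to $v_j=1$ and $|(Sv)_k|\le\delta$ for $k\ne j$. The other entries of $v$ are the negatives of the fitted regression coefficients. Column $j$ of $\widehat\Omega$ is $v/(v^TSv)$. To symmetrize, take a nearest symmetric matrix in $\|\cdot\|_1$.

**The graphical lasso.** Let $\widehat\Omega$ minimize
$$\operatorname{tr}(S\Theta)-\log\det\Theta+\lambda\sum_{j\ne k}|\Theta_{jk}|\quad\text{over }\Theta\succ0.\tag{3.2}$$

Our definitions correct two misprints in Liu et al. (2012a): an extra factor $2$ in their (3.5), and a missing reciprocal in their (3.7).

### 3.3. Main Idea

The optimality conditions for (3.2) involve $W=\widehat\Omega^{-1}$. The usual analysis approximates $\Sigma-W$ by $\Sigma(\widehat\Omega-\Omega)\Sigma$. Its remainder is small only if $\widehat\Omega-\Omega$ is already known to be small, and a fixed point theorem is used to break this circle. We use instead the exact identity
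$$\Sigma-W=\Sigma(\widehat\Omega-\Omega)W.\tag{3.3}$$
With $W$ held fixed, the map $B\mapsto\Sigma BW$ is linear and positive definite, so it can serve as the Gram matrix of a lasso. It is close to $\Gamma$ from the outset, because optimality places every entry of $W$ within $\lambda$ of the corresponding entry of $S$.

## 4. Theoretical Properties

### 4.1. Concentration of the Rank-Based Matrices

Both sums in (3.1) consist of signs, and each observation affects few of them. The following bound for such sums is known (Gavinsky et al., 2015). The Hölder argument is due to Finner (1992); see also Duppala et al. (2023).

**Lemma 4.1.** *Let $\bar Y$ be the average of $\pm1$-valued functions $Y_1,\dots,Y_M$ of independent variables $x^1,\dots,x^n$. If each $x^i$ is an argument of at most $pM$ of them, then for $t>0$,*
$$\mathbb P(|\bar Y-\mathbb E\bar Y|>t)\le2e^{-t^2/(2p)}.$$

*Proof.* Put $N=pM$ and $g_l=e^{u(Y_l-\mathbb EY_l)}$. The function $u\mapsto\log\mathbb Eg_l$ and its derivative vanish at $0$. Its second derivative is the variance of a sign under a tilted law, so it is at most $1$. Thus $\mathbb Eg_l\le e^{u^2/2}$.

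Let $\mathbb E_i$ integrate over $x^i$. At most $N$ factors involve $x^i$, so Hölder's inequality gives $\mathbb E_i\prod_lg_l^{1/N}\le\prod_l(\mathbb E_ig_l)^{1/N}$. Repeating this for each variable in turn,
$$\mathbb Ee^{u(\bar Y-\mathbb E\bar Y)/p}=\mathbb E\prod_lg_l^{1/N}\le\prod_l(\mathbb Eg_l)^{1/N}\le e^{u^2/(2p)}.$$
Apply Markov's inequality with $u=\pm t$. □

**Theorem 4.1.** *Let $\gamma>0$ and $\eta=\sqrt{(\gamma+2)\log d/n}$. Each of the bounds*
$$\|\widehat S^\tau-\Sigma\|_{\max}\le\pi\eta,\qquad\|\widehat S^\rho-\Sigma\|_{\max}\le3\pi\eta$$
*holds with probability at least $1-d^{-\gamma}$.*

*Proof.* Two jointly Gaussian standard variables with correlation $r$ are the projections of a standard planar Gaussian on unit vectors at angle $\arccos r$. By rotation invariance, their signs differ with probability $(\arccos r)/\pi$. The product of the signs therefore has mean $\frac2\pi\arcsin r$.

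Fix $j\ne k$ and put $\sigma=\Sigma_{jk}$, $\tau=\frac2\pi\arcsin\sigma$ and $\rho=\frac6\pi\arcsin\frac\sigma2$. For $b,c\ne a$, the differences $z_j^a-z_j^b$ and $z_k^a-z_k^c$ have correlation $\sigma$ if $b=c$, and $\sigma/2$ otherwise. So (3.1) gives
$$\mathbb E\widehat\tau_{jk}=\tau,\qquad\mathbb E\widehat\rho_{jk}=\frac{3\tau+(n-2)\rho}{n+1}.\tag{4.1}$$
Since $\tau$ and $\rho$ lie in $[-1,1]$ and have the same sign,
$$|\mathbb E\widehat\rho_{jk}-\rho|\le\frac3{n+1}\le\frac3{2\sqrt n}\le\frac32\eta.$$

By (3.1), $\widehat\tau_{jk}$ is an average of signs, and $\widehat\rho_{jk}$ is $3\frac{n-1}{n+1}$ times such an average. A term involves at most two or three observations, respectively. By symmetry among the observations, Lemma 4.1 applies with $p=2/n$ and $p=3/n$. Taking $t=2\eta$ and $t=\sqrt6\,\eta$, each of
$$|\widehat\tau_{jk}-\tau|\le2\eta,\qquad|\widehat\rho_{jk}-\rho|\le\big(3\sqrt6+\tfrac32\big)\eta\le9\eta$$
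fails with probability at most $2d^{-\gamma-2}$. The two sine transforms send $\tau$ and $\rho$ to $\sigma$, and have Lipschitz constants $\pi/2$ and $\pi/3$. A union bound over the $\binom d2$ pairs completes the proof. □

The sign formula is Sheppard's, and the means (4.1) are classical (Moran, 1948; Kruskal, 1958).

For $\gamma=2$, the bounds are $2\pi\sqrt{\log d/n}$ and $6\pi\sqrt{\log d/n}$, with failure probability $d^{-2}$, for every $n\ge2$. They imply Theorems 4.2 and 4.1 of Liu et al. (2012a), whose constants are $2.45\pi$ and at least $3\sqrt6\,\pi$.

### 4.2. Precision Matrix Estimation and Graph Recovery

Liu et al. state their main theorem by reference to the Gaussian conditions and rates. We write these out, and match them with the literature in Remark 4.1.

**Theorem 4.2 (Main theorem).** *Let $\gamma>0$, let $S$ be $\widehat S^\rho$ or $\widehat S^\tau$, and put $\epsilon=3\pi\sqrt{(\gamma+2)\log d/n}$. With probability at least $1-d^{-\gamma}$, all of the following hold, where $D=\widehat\Omega-\Omega$.*

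*(a) If $\Delta\ge L\epsilon$ and $t=2L\Delta$, then CLIME satisfies, both before and after symmetrization,*
$$\|D\|_{\max}\le t,\qquad\|D\|_1\le2R(t).$$

*(b) If $\delta\ge L\epsilon$ and $t=4L^2\delta\le1$, then the graphical Dantzig selector satisfies, before symmetrization,*
$$\|D\|_{\max}\le t,\qquad\|D\|_1\le Lt+2R(t).$$
*Symmetrization at most doubles $\|D\|_1$.*

*(c) If $\lambda\ge\epsilon$, the graphical lasso has a unique solution. If also $4\nu\lambda\sqrt s\le1$, then $\|D\|_F\le4\nu^2\lambda\sqrt s$.*

*(d) If (2.1) holds and $4\epsilon/\alpha\le\lambda\le\alpha/(5m\kappa_\Sigma\kappa_\Gamma)$, then the graphical lasso solution vanishes off $A$, and $\|D\|_{\max}\le2\kappa_\Gamma\lambda$.*

*In (d), the solution has the correct signed edge set if $\omega_{\min}>2\kappa_\Gamma\lambda$. In (a) and (b), deleting the entries of $\widehat\Omega$ of magnitude at most $t$ gives the correct signed edge set if $\omega_{\min}>2t$.*

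*Proof.* By Theorem 4.1 we may assume
$$\|S-\Sigma\|_{\max}\le\epsilon.\tag{4.2}$$
The rest is deterministic. The claims about edge sets follow at once from (a), (b) and (d). We prove (a) and (b) in Section 4.2.1, and (c) and (d) in Section 4.2.2.

#### 4.2.1. CLIME and the Graphical Dantzig Selector

Fix $j$ and let $\omega=\Omega e_j$.

**Lemma 4.2.** *Under (4.2), for all $v\in\mathbb R^d$ and $\mu\in\mathbb R$,*
$$\|v-\mu\omega\|_\infty\le L\big(\|Sv-\mu e_j\|_\infty+\epsilon\|v\|_1\big).\tag{4.3}$$
*Moreover, if $\|v-\omega\|_\infty\le t$, then*
$$\|v-\omega\|_1\le\|v\|_1-\|\omega\|_1+2R(t).\tag{4.4}$$

*Proof.* For (4.3), write $v-\mu\omega=\Omega\{(Sv-\mu e_j)+(\Sigma-S)v\}$. For (4.4), the triangle inequality bounds $|v_k-\omega_k|+|\omega_k|-|v_k|$ both by $2|\omega_k|$ and by $2t$. Sum over $k$. □

*Proof of (a).* The program separates by columns, and $\omega$ is feasible for column $j$ because $\|S\omega-e_j\|_\infty\le\epsilon L\le\Delta$. Hence column $j$ of the solution, say $v$, has $\|v\|_1\le\|\omega\|_1\le L$. By (4.3) with $\mu=1$,
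$$\|v-\omega\|_\infty\le L(\Delta+\epsilon L)\le t.$$
Symmetrization increases neither $\|D\|_{\max}$ nor the $\ell_1$ norm of any column of $\widehat\Omega$. So (4.4) gives $\|D\|_1\le2R(t)$ for both versions.

*Proof of (b).* Note that $L\ge\Omega_{jj}\ge1/\Sigma_{jj}=1$. As in (a), $\omega/\Omega_{jj}$ is feasible, so the solution has $1\le\|v\|_1\le\|\omega\|_1/\Omega_{jj}$.

Put $\mu=v^TSv$. Since $\mu-(Sv)_j=\sum_{k\ne j}v_k(Sv)_k$, the constraints give $\|Sv-\mu e_j\|_\infty\le\delta\|v\|_1$. By (4.3) and $\epsilon\le\delta$,
$$\|v-\mu\omega\|_\infty\le2L\delta\|v\|_1\le\frac t{2\Omega_{jj}}.$$
Coordinate $j$ of this bound shows that $\mu\Omega_{jj}\ge1-t/2\ge1/(1+t)\ge1/2$. The estimated column $v/\mu$ therefore satisfies
$$\|v/\mu-\omega\|_\infty\le t,\qquad\|v/\mu\|_1\le(1+t)\|\omega\|_1,$$
and (4.4) gives $\|D\|_1\le Lt+2R(t)$. Since $\Omega$ is symmetric, symmetrization moves $\widehat\Omega$ by at most $\|D\|_1$.

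#### 4.2.2. The Graphical Lasso

In both (c) and (d) we have $\lambda\ge\epsilon$. As $S-\Sigma$ has zero diagonal, the objective (3.2) is at least $\operatorname{tr}(\Sigma\Theta)-\log\det\Theta$, whose sublevel sets are compact subsets of the positive definite cone. So a minimizer exists, and it is unique by strict convexity.

Let $W=\widehat\Omega^{-1}$ and $H=\Sigma-W$. Optimality says that $W-S$ has zero diagonal, has entries in $[-\lambda,\lambda]$, and equals $\lambda\operatorname{sign}\widehat\Omega_{jk}$ wherever $j\ne k$ and $\widehat\Omega_{jk}\ne0$. Since $D=\widehat\Omega$ off $A$, (4.2) gives
$$H_{jj}=0,\qquad\|H\|_{\max}\le\lambda+\epsilon,\qquad D_{jk}H_{jk}\le-(\lambda-\epsilon)|D_{jk}|\quad\text{for }(j,k)\notin A.\tag{4.5}$$
Define a symmetric bilinear form on $\mathbb R^{d\times d}$ by
$$[B,C]=\sum_{j,k}B_{jk}(\Sigma CW)_{jk}.$$
It is an inner product, because $[B,B]=\|\Sigma^{1/2}BW^{1/2}\|_F^2$. Recall from (3.3) that $\Sigma DW=H$.

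*Proof of (c).* The least eigenvalue of $\Sigma$ is $1/\nu$, and that of $W$ is at least $1/(\nu+\|D\|_F)$. With (4.5) this gives
$$\frac{\|D\|_F^2}{\nu(\nu+\|D\|_F)}\le[D,D]=\sum_{j,k}D_{jk}H_{jk}\le2\lambda\sqrt s\,\|D\|_F.$$
When $4\nu\lambda\sqrt s\le1$, it follows that $\|D\|_F\le2\nu^2\lambda\sqrt s+\frac12\|D\|_F$, as required.

*Proof of (d).* Let $B$ be the orthogonal projection of $D$, for $[\cdot,\cdot]$, onto the matrices supported on $A$ (symmetric or not). Orthogonality means that
$$\Sigma BW=H\quad\text{on }A.\tag{4.6}$$
We show that $D=B$. Put $\beta=\alpha/4\le1/4$, so that $\epsilon\le\beta\lambda$, and let $g$ be as in (2.2). Each row of $B$ has at most $m$ nonzero entries, so
$$\|\Sigma B\Sigma-\Sigma BW\|_{\max}=\|\Sigma BH\|_{\max}\le\kappa_\Sigma\cdot m\kappa_\Gamma g\cdot\tfrac54\lambda\le\beta g.\tag{4.7}$$
On $A$, (4.5)–(4.7) give $g\le(1+\beta)\lambda+\beta g$, that is, $g\le\frac{1+\beta}{1-\beta}\lambda\le2\lambda$. Off $A$, (2.2) and (4.7) then give
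$$|(\Sigma BW)_{jk}|\le(1-3\beta)g\le\frac{(1-3\beta)(1+\beta)}{1-\beta}\lambda\le(1-\beta)\lambda\le\lambda-\epsilon.$$
Combining this with (4.6) and the last part of (4.5),
$$[D-B,D-B]=\sum_{(j,k)\notin A}D_{jk}\big(H-\Sigma BW\big)_{jk}\le0.$$
Hence $D=B$ is supported on $A$, and $\|D\|_{\max}\le\kappa_\Gamma g\le2\kappa_\Gamma\lambda$. This completes the proof of Theorem 4.2. □

### 4.3. Consequences

**Remark 4.1 (The Gaussian rates).** Take the smallest tuning parameters allowed in Theorem 4.2, and write $r_n=\sqrt{\log d/n}$.

- *CLIME.* Suppose $\max_j\sum_k|\Omega_{kj}|^q\le s_q$ with $0\le q<1$. Then $R(t)\le s_qt^{1-q}$. Since $\|D\|_F^2\le d\|D\|_{\max}\|D\|_1$, part (a) gives for the symmetrized estimator
$$\|D\|_{\max}\lesssim L^2r_n,\qquad\|D\|_2\lesssim s_q(L^2r_n)^{1-q},\qquad d^{-1}\|D\|_F^2\lesssim s_q(L^2r_n)^{2-q}.$$
Together with the thresholding statement, these match Theorems 1, 4 and 7 of Cai et al. (2011).

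- *Graphical Dantzig selector.* If $\Omega'$ has at most $m'\ge1$ nonzero entries per column, then $R(t)\le\|\Omega'-\Omega\|_1+m't$. For bounded $L$ and $r_n\to0$, part (b) gives $\|D\|_1\lesssim\|\Omega'-\Omega\|_1+m'r_n$, the form of the oracle inequality of Yuan (2010). Taking $\Omega'=\Omega$ and symmetrizing gives the rate $mr_n$ in every $\ell_q$ operator norm, which is Theorem 4.4 of Liu et al. (2012b).

- *Graphical lasso.* For bounded $\nu$ and $\sqrt s\,r_n\to0$, part (c) gives the Frobenius rate $\sqrt s\,r_n$ of Rothman et al. (2008) for correlation input. Part (d) applies once $n\gtrsim\alpha^{-4}(m\kappa_\Sigma\kappa_\Gamma)^2\log d$. It gives
$$\|D\|_{\max}\lesssim\frac{\kappa_\Gamma}{\alpha}r_n,\qquad\|D\|_F\le\sqrt{s+d}\,\|D\|_{\max},\qquad\|D\|_2\le\min\{m,\sqrt{s+d}\}\|D\|_{\max},$$
and exact recovery when $\omega_{\min}\gtrsim\kappa_\Gamma r_n/\alpha$. These are the conclusions of Ravikumar et al. (2011). For fixed $\alpha$ their sample size condition implies ours up to a constant, since it has $\max\{\kappa_\Sigma\kappa_\Gamma,\kappa_\Sigma^3\kappa_\Gamma^2\}$ in place of $\kappa_\Sigma\kappa_\Gamma$. Our power of $\alpha$ is that of Xue & Zou (2012, Theorem 1). Ravikumar et al. print a smaller power, but Graczyk et al. (2025) point out that their proof requires an additional factor in the deviation bound.

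**Corollary 4.1.** *If one of these rates is minimax over a class of matrices $\Sigma$ for Gaussian data, then it is minimax over the same class for nonparanormal data, and the corresponding SKEPTIC estimator attains it.*

*Proof.* The upper bounds do not depend on the $f_j$. The lower bound is inherited from the submodel in which each $f_j$ is the identity. □

**Remark 4.2 (Other guarantees).** Any other guarantee that is deduced from an entrywise bound of order $r_n$ on the input matrix transfers to the SKEPTIC by Theorem 4.1. This is the general principle behind the formulation of Liu et al.

**Remark 4.3 (Sources of the arguments).** The feasibility argument in (a), and (4.3) for $\mu=1$, are essentially those of Cai et al. (2011). Inequality (4.4) is a form of the usual cone inequality for $\ell_1$ minimization. Leaving $\mu$ free removes the need for a separate regression analysis of the Dantzig selector. Identity (3.3) is the standard resolvent identity, and the last step of (d) adapts the direct proof of variable selection for the linear lasso (Bühlmann & van de Geer, 2011, Chapter 7). We have not found their combination, with $B\mapsto\Sigma BW$ as the Gram matrix, in earlier work.

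## 5. Conclusions

We proved the main theorem on the nonparanormal SKEPTIC, together with the concentration and stability results on which it rests, for both rank statistics and all three graph estimators. The probabilistic part was already short, and here it needs no theory of U-statistics. The larger saving is in the deterministic part, where the two linear programs share one lemma and support recovery for the graphical lasso reduces to one projection.
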